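# A Shift-Splitting Iteration without Inner Solves and the Optimal Worst-Case Factor of Matrix-Vector Methods for Nonsymmetric Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study saddle point problems in which the numerical range of the leading block $A$ lies in a known compact convex subset of the open right half-plane, and the nonzero singular values of the constraint matrix $B$ lie in a known interval $[b_1,b_2]$. For methods that access $B$ only through products, the best dimension-independent worst-case convergence factor per pair of products with $B$ and $B^T$ is shown to be exactly $(\chi\kappa-1)/(\chi\kappa+1)$. Here $\kappa=b_2/b_1$, and $(\chi-1)/(\chi+1)$ is the worst-case norm of the optimally shifted shift-splitting iteration matrix of $A$. The lower bound holds even for randomized methods that know $A$ completely. It is attained by a stationary multistep iteration that solves no linear system. Each step multiplies once by $B$, by $B^T$, and by each of the symmetric and skew-symmetric parts of $A$. Consistent singular problems are included.

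**AMS subject classifications:** 65F10, 65Y20, 15A60

**Key words:** Nonsymmetric saddle point problems, shift-splitting, optimal convergence factor, semi-convergence, lower bound.

## 1. Introduction

We are concerned with the linear system

$$\begin{pmatrix} A & B^T\\ -B & 0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix},\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ and $0\ne B\in\mathbb R^{m\times n}$. We write $H=\frac12(A+A^T)$ and $S=\frac12(A-A^T)$, and assume that $H$ is positive definite. Such systems occur in incompressible flow, mixed finite elements and constrained optimization; see the survey [3].

If $B$ has full row rank, then (1.1) is nonsingular. Standard solvers include exact and inexact Uzawa methods [4, 5, 14] and methods derived from the Hermitian and skew-Hermitian splitting [1]. If $B$ is rank deficient, one asks instead for semi-convergence, that is, convergence to one of the solutions [9, 24].

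Bai, Yin and Su [2] introduced the shift-splitting of a positive definite matrix, whose iteration matrix is $(\alpha I+A)^{-1}(\alpha I-A)$. It was carried over to (1.1) in [7, 8, 25]. Dou, Yin and Liao [13] then proposed the fast shift-splitting (FSS) method

$$\begin{pmatrix}\alpha I+H & B^T\\ -B&\alpha I\end{pmatrix}\begin{pmatrix}x^{(k+1)}\\ y^{(k+1)}\end{pmatrix}=\begin{pmatrix}\alpha I-S&0\\0&\alpha I\end{pmatrix}\begin{pmatrix}x^{(k)}\\ y^{(k)}\end{pmatrix}+\begin{pmatrix}f\\ g\end{pmatrix}.$$

Its inner system has the symmetric positive definite matrix $\alpha I+H+\alpha^{-1}B^TB$. For their largest problem, they solve this system by about 1300 conjugate gradient (CG) steps per outer step. They also report that the method fails to reach the tolerance at their smallest viscosity. This raises two questions. How fast can any method built from matrix-vector products be? And how much inner solving does that speed require?

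In this paper both questions are answered in the worst-case sense. Let $K$ be a compact convex subset of the open right half-plane that is symmetric about the real axis and is not a single point. Let $0<b_1\le b_2$. We denote by $\mathscr C$ the class of consistent systems (1.1), of all dimensions, such that

- the numerical range $W(A)=\{\xi^*A\xi:\xi\in\mathbb C^n,\ \|\xi\|=1\}$ is contained in $K$;
- the nonzero singular values of $B$ lie in $[b_1,b_2]$.

All norms are Euclidean or spectral. Put $\kappa=b_2/b_1$, and let $\chi>1$ be determined by

$$\frac{\chi-1}{\chi+1}=\min_{\alpha>0}\ \sup_{W(A)\subseteq K}\big\|(\alpha I+A)^{-1}(\alpha I-A)\big\|.\tag{1.2}$$

We prove that the smallest worst-case error on $\mathscr C$ after $k$ products with $B$ and $k$ products with $B^T$ lies between two constant multiples of $\rho^k$, where

$$\boxed{\ \rho=\frac{\chi\kappa-1}{\chi\kappa+1}.\ }\tag{1.3}$$

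The lower bound allows unlimited computation with $A$, including exact solves. The upper bound needs only one product with $H$ and one with $S$ per step. Thus, in the worst case over $\mathscr C$, inner solves with $A$ do not improve the convergence factor at all.

For the usual a priori information $\mu I\preceq H\preceq LI$ and $\|H^{-1/2}SH^{-1/2}\|\le\sigma$, we obtain

$$\chi\kappa=\sqrt{\frac L\mu}\,\Big(\sigma+\sqrt{1+\sigma^2}\Big)\,\frac{b_2}{b_1}.\tag{1.4}$$

When $\sigma=0$, (1.3) is the classical worst-case factor of CG for the Schur complement $BA^{-1}B^T$, which needs an exact solve with $A$ in every step. When $\mu=L$ and $b_1=b_2$, it is the factor of Widlund's method [23].

The closest earlier results determine orders of complexity. For symmetric $A$, and more generally for smooth strongly convex objectives, Salim et al. [21] obtained the order $\kappa\sqrt{L/\mu}\,\ln(1/\varepsilon)$ for the number of products with $B$, with a lower bound based on [22]. Extensions and single-loop methods are given in [15, 17]. These bounds match up to constant factors. Chen and Wei [10] accelerated symmetric and skew-symmetric splittings for strongly monotone problems, a class that does not contain (1.1). Dereziński, Epperly and Meyer [12] determined the matrix-vector complexity of general linear systems, in terms of the condition number, within a factor of about four. To our knowledge, the exact factor (1.3) is new for nonsymmetric problems, and its attainment without inner solves is new even for symmetric $A$.

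Several of our tools come from elsewhere. Generating functions for multistep iterations are classical [19]. The treatment of an iteration as a feedback loop follows [16], and Ozaslan, Georgiou and Jovanović [20] designed methods for equality constraints by analytic interpolation. The extremal problem in Section 2.1 is related to the extremal ellipses of pluripotential theory [6]. The lower bound combines a chain construction in the tradition of [18] with the reduction to block Krylov spaces of [11, 12].

The rest of the paper has five sections. Section 2 constructs the method. Sections 3 and 4 prove its convergence for nonsingular problems and its semi-convergence for singular problems. Section 5 proves the lower bound, and Section 6 concludes.

## 2. The Multistep Shift-Splitting Iteration Method

### 2.1. The shift and the splitting of $A$

We first define $\chi$ by means of $2\times2$ matrices. Formula (1.2) is proved in Lemma 2.2. For $h\in\mathbb R^3$, let

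$$A_h=\begin{pmatrix}h_1&h_3\\-h_3&h_2\end{pmatrix},\qquad \zeta_h(\tau)=h_1\cos^2\tau+h_2\sin^2\tau+2ih_3\cos\tau\sin\tau .$$

Since $\xi^*A_h\xi=h_1|\xi_1|^2+h_2|\xi_2|^2+2ih_3\operatorname{Im}(\bar\xi_1\xi_2)$, the set $W(A_h)$ is the convex hull of the curve $\zeta_h$. The set $\mathcal H=\{h:W(A_h)\subseteq K\}$ is therefore compact, and $h_1,h_2>0$ on it. Define

$$\chi=\max_{h\in\mathcal H}\frac{h_3+\sqrt{h_3^2+h_1h_2}}{h_1},\qquad t=\frac1\chi,\qquad q=\frac{\chi-1}{\chi+1}.$$

The set $K$ contains a nondegenerate real segment or a nondegenerate vertical segment centered on the real axis, so $\chi>1$. Fix a maximizer $h^*$, and put

$$A_*=A_{h^*},\qquad \alpha=\sqrt{\det A_*}.$$

By the definition of $\chi$,

$$h_1-2th_3-t^2h_2\ge0\quad\text{for all }h\in\mathcal H,\quad\text{with equality at }h^*.\tag{2.1}$$

**Lemma 2.1.** *There are at most four angles $\tau_j$ and real affine functions $\ell_j(\zeta)=\ell_{j0}+\ell_{j1}\operatorname{Re}\zeta+\ell_{j2}\operatorname{Im}\zeta$, nonnegative on $K$, such that*

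$$h_1-2th_3-t^2h_2=\sum_j\ell_j\big(\zeta_h(\tau_j)\big)\qquad\text{for all }h\in\mathbb R^3.\tag{2.2}$$

*For $K=K(\mu,L,\sigma):=\{\zeta:\mu\le\operatorname{Re}\zeta\le L,\ |\operatorname{Im}\zeta|\le\sigma\operatorname{Re}\zeta\}$, one has*

$$\chi=\sqrt{L/\mu}\,\big(\sigma+\sqrt{1+\sigma^2}\big),\qquad \alpha=\sqrt{\mu L(1+\sigma^2)}.$$

*Proof.* First let $K=K(\mu,L,\sigma)$, and put $\eta=\sqrt{\mu/L}$ and $\omega=\sigma+\sqrt{1+\sigma^2}$. Comparing coefficients gives

$$h_1-\frac{2\eta}{\omega}h_3-\frac{\eta^2}{\omega^2}h_2=\frac{\sqrt{1+\sigma^2}}{\omega}\big[(h_1-\mu)+\eta^2(L-h_2)\big]+\frac1\omega\big[\sigma(h_1+\eta^2h_2)-2\eta h_3\big].$$

The three terms on the right are positive multiples of $\operatorname{Re}\zeta-\mu$, $L-\operatorname{Re}\zeta$ and $\sigma\operatorname{Re}\zeta-\operatorname{Im}\zeta$, evaluated at $\zeta_h(0)$, $\zeta_h(\pi/2)$ and $\zeta_h(\arctan\eta)$, respectively. They are nonnegative on $\mathcal H$ and vanish at $h^*=(\mu,L,\sigma\sqrt{\mu L})\in\mathcal H$. Hence $t=\eta/\omega$, and all assertions follow in this case. This also covers every $K$ with empty interior, by taking $\sigma=0$ or $\mu=L$.

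Otherwise $K$ has a real interior point $c$. Put $h^0=(c,c,0)\in\mathcal H$. In the four-dimensional space of affine functions of $h$, let $\mathcal G$ be the convex cone generated by the functions $\ell(\zeta_h(\tau))$, where $\ell$ is affine and nonnegative on $K$. We may normalize the generators by $\ell(c)=1$. They then form a compact set and all take the value $1$ at $h^0$. Thus $\mathcal G$ is closed.

Suppose that the left side $F$ of (2.2) is not in $\mathcal G$. Then some linear functional $\Lambda$ is nonnegative on $\mathcal G$ and satisfies $\Lambda F<0$. Note that $1\in\mathcal G$. After adding a small multiple of evaluation at $h^0$ and rescaling, we may assume $\Lambda1=1$. Then $\Lambda$ is evaluation at a point $h$. Since $K$ is an intersection of half-planes, $h\in\mathcal H$, contradicting (2.1). So $F\in\mathcal G$, and four generators suffice by Carathéodory's theorem for cones. □

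The inclusion $W(A)\subseteq K(\mu,L,\sigma)$ is equivalent to the a priori information preceding (1.4). Using the data of Lemma 2.1, define for $\operatorname{Re}s>0$

$$\Phi(s)=\frac1{t(1-t^2)}\sum_j\frac{t^2\cos^2\tau_j+\sin^2\tau_j}{s^2\cos^2\tau_j+\sin^2\tau_j}\Big[s(\ell_{j0}I+\ell_{j1}H)-(1-s^2)\ell_{j2}\cos\tau_j\sin\tau_j\,S\Big].\tag{2.3}$$

For $K(\mu,L,\sigma)$ this becomes

$$\Phi(s)=\frac{\alpha}{\omega L-\mu/\omega}\left[\frac{H-\mu I}{\omega s}+\omega s(LI-H)+\frac{2(1+\eta^2)\sigma sH+2\eta(1-s^2)S}{s^2+\eta^2}\right].$$

We use the map $s(z)=(1-z)/(1+z)$ from the open unit disc $\mathbb D$ onto the right half-plane. It satisfies $s(0)=1$ and $s(q)=t$. Set

$$N(z)=\frac qz\big(\alpha I-\Phi(s(z))\big)=n_0(z)I+n_1(z)H+n_2(z)S.$$

The real rational functions $n_0,n_1,n_2$ do not depend on $A$.

**Lemma 2.2.** *Let $W(A)\subseteq K$. Then $N$ is analytic in $\mathbb D$ and $N(q)=\alpha I-A$. There is an analytic matrix function $G$ on $\mathbb D$ such that*

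$$\|G(z)\|\le1,\qquad N(z)=G(z)\big(2\alpha qI-zN(z)\big).\tag{2.4}$$

*Moreover, (1.2) holds, and its unique minimizer is $\alpha=\sqrt{\det A_*}$.*

*Proof.* Comparing coefficients in (2.2), we find

$$\sum_j\ell_{j0}=0,\quad \sum_j\ell_{j1}\cos^2\tau_j=1,\quad \sum_j\ell_{j1}\sin^2\tau_j=-t^2,\quad \sum_j\ell_{j2}\cos\tau_j\sin\tau_j=-t .$$

It follows that $\Phi(t)=A$ and $\Phi(1)=\alpha_0I$, with a real number $\alpha_0$ independent of $A$.

The $j$th term of (2.3) is a positive multiple of

$$\sum_\pm\frac{\cos\tau_j\mp is\sin\tau_j}{s\cos\tau_j\mp i\sin\tau_j}\,\big(\ell_{j0}I+\ell_{j1}H\pm i\ell_{j2}S\big).$$

The two matrices are Hermitian positive semidefinite, because $W(A)\subseteq K$ and $K$ is symmetric. The two scalars have real parts $\operatorname{Re}s/|s\cos\tau_j\mp i\sin\tau_j|^2>0$. Hence $\Phi(s)+\Phi(s)^*\succeq0$. For $\xi\ne0$, the nonnegative harmonic function $\operatorname{Re}\xi^*\Phi(s)\xi$ is positive at $s=t$, and therefore everywhere. Thus $\alpha_0>0$.

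Consequently

$$C(z)=\big(\alpha_0I-\Phi(s(z))\big)\big(\alpha_0I+\Phi(s(z))\big)^{-1}$$

is analytic in $\mathbb D$, has norm at most one, and vanishes at $0$. By the Schwarz lemma, $G(z)=C(z)/z$ is analytic and has norm at most one. Taking $z=q$ gives

$$\|(\alpha_0I+A)^{-1}(\alpha_0I-A)\|\le q\qquad\text{whenever }W(A)\subseteq K.\tag{2.5}$$

It remains to identify $\alpha_0$. Let $u=(1,-t)^T$ and $\lambda=h_3^*+th_2^*$. Equality in (2.1) gives $A_*u=\lambda(t,-1)^T$ and $\lambda^2=\det A_*$. Since $2t\lambda=u^TA_*u>0$, we obtain

$$h_3^*+th_2^*=\alpha.\tag{2.6}$$

For every $a>0$,

$$\frac{\|(aI-A_*)u\|^2}{\|(aI+A_*)u\|^2}=\frac{(1+t^2)(a^2+\alpha^2)-4ta\alpha}{(1+t^2)(a^2+\alpha^2)+4ta\alpha}\ge\frac{(1-t)^2}{(1+t)^2}=q^2,$$

with equality only for $a=\alpha$. Together with (2.5), this proves $\alpha_0=\alpha$ and the assertion about (1.2). Finally,

$$N=qG\,\big(\alpha I+\Phi(s(z))\big)=G\,(2\alpha qI-zN),$$

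and $N(q)=\alpha I-\Phi(t)=\alpha I-A$. □

By (2.3) and the coefficient identities above, the $n_i$ are analytic in $\mathbb D$ and have degree at most eight.

### 2.2. The iteration

Let $\rho$ be given by (1.3), and put

$$p=\frac{\kappa-1}{\kappa+1},\qquad \theta=\frac1\rho\cdot\frac{\chi-\kappa}{\chi+\kappa},\qquad \beta(z)=\frac{z-p}{1-pz},\qquad \psi(z)=\frac{p+\theta z}{1+p\theta z}.$$

Since $\max\{\chi/\kappa,\kappa/\chi\}\le\chi\kappa$, we have $|\theta|\le1$. So $\beta$ and $\psi$ map $\mathbb D$ into $\mathbb D$. From $\rho=(q+p)/(1+pq)$ and $\theta\rho=(q-p)/(1-pq)$, we get

$$\beta(\rho)=\psi(\rho)=q,\qquad \beta(0)+\psi(0)=0.\tag{2.7}$$

The first property will make the method consistent, and the second will remove the inner solve. Define

$$\nu_i=n_i\circ\psi,\qquad \varphi_1=1-\beta^2,\qquad \varphi_2=1+q^2-2q\beta,\qquad \varphi_3=\frac{\beta+\psi}{2q},\qquad \gamma=\frac{(1-\rho)^2}{(1-q)^2b_1^2}.$$

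For a rational function $\varphi(z)=\sum_{j\ge0}a_jz^j$ and a sequence $u=(u^{(k)})_{k\ge0}$, write

$$\varphi[u]^{(k)}=\sum_{j=0}^k a_j\rho^ju^{(k-j)}.$$

After the denominator of $\varphi$ is cleared, this sequence is computed by a recurrence with constant scalar coefficients, whose length is the degree of $\varphi$. A fixed vector is regarded as a constant sequence.

**The multistep shift-splitting (MuSS) iteration method.** Set $x^{(0)}=0$ and $y^{(0)}=y^{(-1)}=0$. For $k=0,1,2,\dots$, compute

$$\begin{aligned}
v^{(k)}&=f+\nu_0[x]^{(k)}+H\,\nu_1[x]^{(k)}+S\,\nu_2[x]^{(k)},\\
y^{(k+1)}&=y^{(k)}+\rho^2\big(y^{(k)}-y^{(k-1)}\big)+\gamma\Big\{B\big(\varphi_1[v]^{(k)}-\varphi_2[B^Ty]^{(k)}\big)+\alpha\,\varphi_1[g]^{(k)}\Big\},\\
x^{(k+1)}&=\frac1\alpha\Big(\varphi_3[v]^{(k+1)}-B^Ty^{(k+1)}\Big).
\end{aligned}\tag{2.8}$$

For a nonzero initial guess, (2.8) is applied to the residual system.

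Because $\varphi_3(0)=0$, the last line involves only $v^{(0)},\dots,v^{(k)}$. The scheme is therefore explicit. A step costs one product with each of $H$, $S$, $B$ and $B^T$. The numbers of vector updates and stored vectors are bounded by an absolute constant.

The vector $v^{(k)}$ plays the role of $(\alpha I-A)x+f$ in the splitting $A=\alpha I-(\alpha I-A)$. As in the FSS method, $H$ and $S$ act on different combinations of the iterates.

## 3. Convergence Analysis for the Nonsingular Case

We need two lemmas. The first is the matrix form of Carathéodory's classical coefficient inequality.

**Lemma 3.1.** *If $F(z)=\sum_{k\ge0}F_kz^k$ is analytic in $\mathbb D$ and $F(z)+F(z)^*\succeq0$, then $\|F_k\|\le2\|F_0\|$ for all $k$.*

*Proof.* For $k\ge1$ and $0<r<1$,

$$r^kF_k=\frac1{2\pi}\int_0^{2\pi}(F+F^*)(re^{i\tau})\,e^{-ik\tau}\,d\tau .$$

The mean of $F+F^*$ over this circle is $F_0+F_0^*$. The Cauchy–Schwarz inequality therefore gives $r^k|u^*F_kv|\le\|F_0+F_0^*\|$ for all unit vectors $u,v$. Let $r\to1$. □

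The second lemma deals with the constraint. Define

$$E(z)=\frac{b_1^2(\rho-z)(1-\rho z)}{(1-\rho)^2z},\qquad \Theta_\lambda(z)=\beta(z)-\frac{2q\,\varphi_1(z)\,\lambda}{(1-q)^2E(z)+\varphi_2(z)\lambda},\tag{3.1}$$

with removable singularities filled in.

**Lemma 3.2.** *For $\lambda\in\{0\}\cup[b_1^2,b_2^2]$, the function $\Theta_\lambda$ is analytic in $\mathbb D$, satisfies $|\Theta_\lambda|<1$ there, and has $\Theta_\lambda(0)=-p$.*

*Proof.* For $\lambda=0$ we have $\Theta_0=\beta$. Let $\lambda\in[b_1^2,b_2^2]$ and write $s=s(z)$. Substitution gives

$$\beta=\frac{1-\kappa s}{1+\kappa s},\quad E=\frac{\chi^2b_2^2s^2-b_1^2}{1-s^2},\quad \frac{q\varphi_1}{(1-q)^2}=\frac{(\chi^2-1)\kappa s}{(1+\kappa s)^2},\quad \frac{\varphi_2}{(1-q)^2}=\frac{1+\chi^2\kappa s}{1+\kappa s}.$$

Put $\Psi=\kappa s\,(E+\chi^2\lambda)/(E+\lambda)$. Then

$$\beta-\frac{1-\Psi}{1+\Psi}=\frac{2(\Psi-\kappa s)}{(1+\kappa s)(1+\Psi)}=\frac{2(\chi^2-1)\kappa s\,\lambda}{(1+\kappa s)\big[(1+\kappa s)E+(1+\chi^2\kappa s)\lambda\big]}=\beta-\Theta_\lambda .$$

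Thus $\Theta_\lambda=(1-\Psi)/(1+\Psi)$, and it suffices to show that $\Psi$ is analytic with positive real part for $\operatorname{Re}s>0$. We have

$$\frac\Psi\kappa=s\,\frac{c_1s^2+c_2}{c_3s^2+c_4}=\frac{c_1}{c_3}\,s+\frac{c_2c_3-c_1c_4}{c_3}\cdot\frac1{c_3s+c_4/s},\tag{3.2}$$

where

$$c_1=\chi^2(b_2^2-\lambda),\qquad c_2=\chi^2\lambda-b_1^2,\qquad c_3=\chi^2b_2^2-\lambda,\qquad c_4=\lambda-b_1^2 .$$

Here $c_1,c_4\ge0$ and $c_3-c_1=c_2-c_4=(\chi^2-1)\lambda>0$. Hence $c_3>0$ and $c_2c_3>c_1c_4$. For $\operatorname{Re}s>0$, both terms on the right of (3.2) are analytic. The first has nonnegative real part and the second has positive real part. Finally, $\Psi=\kappa$ at $s=1$, so $\Theta_\lambda(0)=-p$. □

**Theorem 3.1.** *Let (1.1) belong to $\mathscr C$, let $B$ have full row rank, and let $(x_*,y_*)$ be the solution. Put $M=\|f\|+\alpha\|g\|/b_1$. Then the MuSS iterates satisfy*

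$$\max\big\{\alpha\|x^{(k)}-x_*\|,\ b_1\|y^{(k)}-y_*\|\big\}\le\frac{17\chi\kappa^2}{q}\,\rho^k M,\qquad k\ge0.\tag{3.3}$$

*Proof.* For a sequence $u$ with $u^{(-1)}=0$, let

$$\hat u(z)=\sum_{k\ge0}\rho^{-k}\big(u^{(k)}-u^{(k-1)}\big)z^k .$$

Then $u^{(k)}$ is the $k$th partial sum of this series at $z=\rho$. The transform of $\varphi[u]$ is $\varphi\hat u$, a delay by one step multiplies the transform by $z/\rho$, and a constant sequence is transformed into the same constant.

The sequences in (2.8) grow at most geometrically, so their transforms converge near $0$. For small $z\ne0$ they satisfy

$$\begin{aligned}
\hat v&=f+N(\psi)\hat x,\\
\big((1-q)^2E\,I+\varphi_2BB^T\big)\hat y&=\varphi_1(B\hat v+\alpha g),\\
\alpha\hat x&=\varphi_3\hat v-B^T\hat y .
\end{aligned}\tag{3.4}$$

We show that these series have bounded coefficients, and then evaluate them at $\rho$.

Let $w=-\alpha B^T(BB^T)^{-1}g$. Then $Bw=-\alpha g$ and $\|f\|+\|w\|\le M$. Let $\Theta(z)$ be the matrix obtained by substituting $B^TB$ for $\lambda$ in (3.1). By Lemma 3.2 and the spectral theorem, $\Theta$ is analytic in $\mathbb D$, with $\|\Theta(z)\|<1$ and $\Theta(0)=-pI$. Introduce

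$$u_1=\hat v-w,\qquad u_2=\psi f+\beta w+\Theta u_1 .$$

The second equation of (3.4) gives $2qB^T\hat y=(\beta I-\Theta)u_1$. Combining this with the third equation, we obtain

$$2qB^T\hat y=\beta u_1-u_2+\psi f+\beta w,\qquad 2\alpha q\,\hat x=\psi\,(u_1+w-f)+u_2 .\tag{3.5}$$

By the first equation of (3.4), together with (2.4) and (3.5),

$$\hat v-f=G(\psi)\big(2\alpha q\,\hat x-\psi(\hat v-f)\big)=G(\psi)u_2 .$$

Hence

$$(I-T)\begin{pmatrix}u_1\\u_2\end{pmatrix}=\begin{pmatrix}f-w\\ \psi f+\beta w\end{pmatrix},\qquad T=\begin{pmatrix}0&G(\psi)\\ \Theta&0\end{pmatrix}.\tag{3.6}$$

In $\mathbb D$ we have $\|T\|\le1$ and $\|T^2\|\le\|\Theta\|<1$. So $F=(I-T)^{-1}=(I+T)(I-T^2)^{-1}$ is analytic in $\mathbb D$. Its Hermitian part is positive semidefinite, because that of $I-T$ is. Also,

$$\|F(0)\|\le\frac2{1-p}=\kappa+1\le2\kappa .$$

By Lemma 3.1, every Taylor coefficient of $F$ has norm at most $4\kappa$.

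For each of $\beta$ and $\psi$, the Taylor coefficients have modulus at most $1$, and their moduli sum to at most $1+2p\le3$. The norms of the coefficients on the right of (3.6) thus sum to at most $4M$. Therefore every coefficient of $u_1$ and $u_2$ has norm at most $16\kappa M$. By (3.5), every coefficient of $2\alpha q\,\hat x$ and of $2qB^T\hat y$ has norm at most

$$48\kappa M+16\kappa M+M\le65\kappa M .$$

Since $\|B^Ty\|\ge b_1\|y\|$, the series $\hat x$, $\hat y$ and $\hat v$ converge in $\mathbb D$. By the identity theorem, (3.4) holds at $z=\rho$. At that point, (2.7) and Lemma 2.2 give

$$N(\psi)=\alpha I-A,\qquad E=0,\qquad \varphi_1=\varphi_2=1-q^2,\qquad \varphi_3=1 .$$

So (3.4) becomes

$$\hat v=f+(\alpha I-A)\hat x,\qquad BB^T\hat y=B\hat v+\alpha g,\qquad \alpha\hat x=\hat v-B^T\hat y .$$

Eliminating $\hat v$ yields (1.1). Hence $\hat x(\rho)=x_*$ and $\hat y(\rho)=y_*$.

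The errors at step $k$ are the tails of these two series. The left side of (3.3) is therefore at most

$$\frac{65\kappa M}{2q}\cdot\frac{\rho^{k+1}}{1-\rho}=\frac{65\kappa(\chi\kappa-1)}{4q}\,\rho^kM\le\frac{17\chi\kappa^2}{q}\,\rho^kM .\qquad\square$$

**Remark 3.1.** No smallness of $S$ is needed. Every $A$ with positive definite symmetric part satisfies $W(A)\subseteq K(\mu,L,\sigma)$ for suitable $\mu,L,\sigma$, and all parameters of the method are then explicit.

**Remark 3.2.** Let $P_x$ and $P_y$ be symmetric positive definite preconditioners. Theorem 3.1 applies to $P_x^{-1/2}AP_x^{-1/2}$ and $P_y^{-1/2}BP_x^{-1/2}$, with $K,b_1,b_2$ referring to these matrices. In the original variables, a step then needs two solves with $P_x$ and one with $P_y$.

For example, let $P_x=I$ and let $P_y^{-1}$ be the Chebyshev preconditioner of degree $j-1$ in $BB^T$, as in [21, 22]. Then $\kappa$ is replaced by $(1+p^j)/(1-p^j)$, which is at most $\coth 1$ for $j=\lceil\kappa\rceil$. As $\varepsilon\to0$, accuracy $\varepsilon$ then costs $O(\chi\ln(1/\varepsilon))$ products with $H$ and $S$, and $O(\chi\kappa\ln(1/\varepsilon))$ products with $B$ and $B^T$.

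## 4. Semi-Convergence Analysis for the Singular Case

Rank deficiency changes neither the parameters nor the convergence factor.

**Theorem 4.1.** *Let (1.1) belong to $\mathscr C$ and let $B$ be rank deficient. For every initial guess $(x_0,y_0)$, the MuSS method converges to the solution $(x_*,y_*)$ for which $\|y_*-y_0\|$ is smallest. Estimate (3.3) holds, with $M$ formed from the two blocks of the initial residual.*

*Proof.* Passing to the residual system, we may assume $x_0=0$ and $y_0=0$. By the singular value decomposition, there is an orthogonal matrix $V$ such that

$$V^TB=\begin{pmatrix}B_r\\0\end{pmatrix},\qquad V^Tg=\begin{pmatrix}g_r\\0\end{pmatrix},$$

where $B_r$ has full row rank and singular values in $[b_1,b_2]$. The last block of $V^Tg$ vanishes because the system is consistent.

Split $V^Ty$ into $y_r$ and $y_s$ accordingly. Then $(x,y)$ solves (1.1) if and only if $(x,y_r)$ solves the nonsingular problem with data $A,B_r,f,g_r$. The block $y_s$ is arbitrary, and $\|y\|$ is smallest when $y_s=0$.

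In these coordinates, (2.8) gives

$$y_s^{(k+1)}=y_s^{(k)}+\rho^2\big(y_s^{(k)}-y_s^{(k-1)}\big),$$

so $y_s^{(k)}=0$ for all $k$. The remaining equations are the MuSS method for the nonsingular problem. The result follows from Theorem 3.1. □

## 5. Optimality of the Convergence Factor

A *$k$-step algorithm* is given $A,f,g,K,b_1,b_2$ explicitly. It may make at most $k$ block products with $B$ and at most $k$ block products with $B^T$, adaptively and in any order. Each block has at most $J$ columns, where $J$ is arbitrary but independent of the problem and its dimension. The algorithm has no other access to $B$. It may use random numbers and arbitrary measurable computations, and it returns a vector $\tilde x$.

In particular, $k$ steps of the MuSS method form a $k$-step algorithm with $J=1$.

### 5.1. A family of hard problems

For a real orthogonal matrix $Q$ and a unit vector $e$, consider

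$$A=\begin{pmatrix}h_1^*I&h_3^*I\\-h_3^*I&h_2^*I\end{pmatrix},\quad B=\frac12\big(\,b_2(I-Q),\ \ b_1(I+Q)\,\big),\quad f=\begin{pmatrix}e\\0\end{pmatrix},\quad g=0 .\tag{5.1}$$

The matrix $A$ does not depend on $Q$.

**Lemma 5.1.** *Problem (5.1) is nonsingular and belongs to $\mathscr C$. The first block of $x_*$ is $\sum_{j\in\mathbb Z}R_jQ^je$, where the real numbers $R_j$ are absolutely summable, do not depend on $Q$ or $e$, and satisfy*

$$\Big(\sum_{|j|>k}R_j^2\Big)^{1/2}>\frac1{4\alpha}\sqrt{\frac\chi\kappa}\,\rho^k,\qquad k\ge0.\tag{5.2}$$

*Proof.* We have $W(A)=W(A_*)\subseteq K$. In a unitary eigenbasis of $Q$, the problem splits into $3\times3$ problems, one for each eigenvalue $z$ of $Q$. Each has leading block $A_*$ and constraint row $\frac12\big(b_2(1-z),\,b_1(1+z)\big)$. Since $|1-z|^2+|1+z|^2=4$, the norm of this row lies in $[b_1,b_2]$. This proves the first assertion.

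For $z\ne-1$, the number $s=s(z)$ is purely imaginary, and the null space of the row is spanned by $\xi=(1,-\kappa s)^T$. For the right-hand side $(1,0,0)^T$, the $x$-part of the solution is $\xi/(\xi^*A_*\xi)$. Its first component is

$$R(z)=\frac1{h_1^*-2h_3^*\kappa s-h_2^*\kappa^2s^2}.$$

For $z=-1$ the first component is $0=R(-1)$. Hence the first block of $x_*$ is $R(Q)e$. Let $R_j$ be the Laurent coefficients of $R$ on the unit circle.

As a quadratic in $\kappa s$, the denominator has the root $t$ and one negative root. Since $\kappa s(\rho)=t$, the only pole of $R$ in the closed unit disc is a simple pole at $\rho$. By (2.6) and $s'(z)=-2/(1+z)^2$, its residue is $(1+\rho)^2/(4\alpha\kappa)$. Therefore

$$R_{-j}=\frac{(1+\rho)^2}{4\alpha\kappa}\,\rho^{j-1},\qquad j\ge1 .$$

Using $(1+\rho)/(1-\rho)=\chi\kappa$, we conclude that

$$\Big(\sum_{j>k}R_{-j}^2\Big)^{1/2}=\frac{(1+\rho)^2\rho^k}{4\alpha\kappa\sqrt{1-\rho^2}}=\frac{1+\rho}{4\alpha}\sqrt{\frac\chi\kappa}\,\rho^k .\qquad\square$$

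### 5.2. The lower bound

The next lemma is a version of the block Krylov reduction of [11, 12] for orthogonal matrices.

**Lemma 5.2.** *Fix an orthogonal matrix $Q_0$ and a unit vector $e_0$. Let $U$ be a Haar distributed orthogonal matrix, and put $Q=U^TQ_0U$ and $e=U^Te_0$. Suppose that an algorithm receives $e$, makes at most $k$ block products with $Q$ and at most $k$ with $Q^T$, each with at most $J$ columns, and returns $\tilde u$. Then the experiment can be realized together with independent standard Gaussian vectors $\xi_1,\dots,\xi_{2kJ+1}$ so that, almost surely,*

$$U\tilde u\in\operatorname{span}\big\{Q_0^je_0,\ Q_0^j\xi_i:\ |j|\le k,\ 1\le i\le 2kJ+1\big\}.$$

*Proof.* Draw the random numbers of the algorithm first, and then draw $U$ gradually. At each moment, $U$ has been fixed on the span $D$ of all vectors sent or received so far. Conditionally on the past, its remaining part is a Haar distributed isometry from $D^\perp$ onto $(UD)^\perp$.

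By the invariance of Haar measure, this property persists if we take a unit vector of $D^\perp$ determined by the past and draw its image uniformly from the unit sphere of $(UD)^\perp$. It also persists if we draw the preimage of a unit vector of $(UD)^\perp$ in the same way.

We start by drawing the preimage $e$ of $e_0$. Whenever the algorithm sends a vector $u\notin D$, we map the normalized component of $u$ in $D^\perp$ to the normalized projection of the next unused $\xi_i$ onto $(UD)^\perp$. This image has the required uniform distribution, and the step enlarges $UD$ by $\xi_i$.

After all columns $u$ of a block have been treated, we form the vectors $Q_0^{\pm1}Uu$, draw their preimages and return them. This enlarges $UD$ by those vectors. A block product with $Q$ thus raises the highest power of $Q_0$ needed to describe $UD$ by at most one. A block product with $Q^T$ lowers the lowest power by at most one.

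Finally, we treat $\tilde u$ as one more vector sent, and draw the rest of $U$. □

**Theorem 5.1.** *For every $k\ge0$ and every $k$-step algorithm, there is a nonsingular problem in $\mathscr C$, with $\|f\|=1$ and $g=0$, on which*

$$\alpha\|\tilde x-x_*\|\ge\frac16\sqrt{\frac\chi\kappa}\,\rho^k$$

*with probability at least $3/4$.*

*Proof.* Let $\Delta$ denote the right side of (5.2). Let $Z$ be the cyclic shift on $\mathbb R^l$, and let $e_1$ be the first coordinate vector. Since the $R_j$ are absolutely summable, the distance from $R(Z)e_1$ to $\operatorname{span}\{Z^je_1:|j|\le k\}$ tends to the left side of (5.2) as $l\to\infty$. Fix $l$ so that this distance is at least $\Delta$.

Take $Q_0=\operatorname{diag}(Z,\dots,Z)$ with $r$ blocks and $e_0=(e_1^T,0,\dots,0)^T$. Run the algorithm on (5.1), with $Q$ and $e$ as in Lemma 5.2. The matrix $A$ is independent of $U$. A product with $B$ can be computed from one product with $Q$, and a product with $B^T$ from one product with $Q^T$. So Lemma 5.2 applies to the first block $\tilde u$ of $\tilde x$, and

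$$U\tilde u=\pi_0(Q_0)e_0+\sum_{i=1}^{2kJ+1}\pi_i(Q_0)\xi_i ,$$

where the $\pi_i$ are Laurent polynomials with exponents in $[-k,k]$.

For $1\le a\le r$, stack the $a$th blocks of all the $\xi_i$ into a vector $\Xi_a$. These are independent standard Gaussian vectors, and their dimension does not depend on $r$. By the law of large numbers, for large $r$ the event

$$\sum_{a=2}^r\Xi_a\Xi_a^T\succeq\Xi_1\Xi_1^T\tag{5.3}$$

has probability at least $3/4$. On this event, $\sum_{a\ge2}\|P\Xi_a\|^2\ge\|P\Xi_1\|^2$ holds simultaneously for all matrices $P$.

Choose $P=(\pi_1(Z),\dots,\pi_{2kJ+1}(Z))$, and put $d=R(Z)e_1-\pi_0(Z)e_1$. Then $\|d\|\ge\Delta$. On the event (5.3),

$$\begin{aligned}
\|\tilde x-x_*\|^2&\ge\|U\tilde u-R(Q_0)e_0\|^2=\|P\Xi_1-d\|^2+\sum_{a\ge2}\|P\Xi_a\|^2\\
&\ge\|P\Xi_1-d\|^2+\|P\Xi_1\|^2\ge\tfrac12\Delta^2 .
\end{aligned}$$

By Fubini's theorem, there is a fixed $U$ for which $\|\tilde x-x_*\|\ge\Delta/\sqrt2$ with probability at least $3/4$ over the random numbers of the algorithm. Since $4\sqrt2<6$, the theorem follows. □

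Appending a zero row to $B$ gives the same bound for singular problems. Combining the upper and lower bounds yields the main result.

**Theorem 5.2.** *For $0<\varepsilon<1$, let $k(\varepsilon)$ be the least $k$ for which some $k$-step algorithm achieves*

$$\alpha\|\tilde x-x_*\|\le\varepsilon\big(\|f\|+\alpha\|g\|/b_1\big)$$

*with probability at least $1/2$ on every problem in $\mathscr C$. Put $c_-=\frac16\sqrt{\chi/\kappa}$ and $c_+=17\chi\kappa^2/q$. Then*

$$\frac{\ln(c_-/\varepsilon)}{\ln(1/\rho)}\le k(\varepsilon)\le\left\lceil\frac{\ln(c_+/\varepsilon)}{\ln(1/\rho)}\right\rceil,\qquad \rho=\frac{\chi\kappa-1}{\chi\kappa+1}.$$

*The MuSS method achieves the upper bound. Its number of steps therefore exceeds the minimum by at most an additive constant that is independent of $\varepsilon$ and of the dimension.*

*Proof.* The upper bound follows from Theorems 3.1 and 4.1. Now suppose that a $k$-step algorithm achieves the stated accuracy. On the problem supplied by Theorem 5.1, its event of success meets the event of that theorem, since their probabilities add up to more than one. Hence $c_-\rho^k\le\varepsilon$. □

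**Remark 5.1.** The lower bound covers Uzawa and Schur complement methods with exact solves with $A$, and Krylov subspace methods with any preconditioner built from $A$. It also covers the FSS method with inner CG iterations, where every inner step counts toward $k$. It does not cover methods that read the entries of $B$, for example to factorize $\alpha I+H+\alpha^{-1}B^TB$. The hard problems have dimension large compared with $k$, and on an individual problem inner solves may well be useful.

## 6. Conclusion

For saddle point problems with a prescribed convex enclosure of $W(A)$ in the right half-plane and prescribed bounds on the nonzero singular values of $B$, the optimal worst-case factor per pair of products with $B$ and $B^T$ is $(\chi\kappa-1)/(\chi\kappa+1)$. The leading block enters this factor only through the optimal norm bound for its shift-splitting iteration matrix. An explicit stationary iteration attains the factor for nonsingular and consistent singular problems, and complete knowledge of $A$ does not allow a better one.

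Like the Chebyshev iteration, the method requires the enclosures in advance. The analysis assumes exact arithmetic, and no numerical experiments are reported. Adaptive estimation of the parameters and a rounding error analysis remain to be carried out.
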